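# MEMORY AND ACCURACY OF RECURSIVE MODE ESTIMATION UNDER STRONG MIXING

Claude

*Autonomous unpublished manuscript*

We determine, up to logarithmic factors, the minimax accuracy with which the mode of a multivariate density can be estimated from $n$ strongly mixing observations by a recursion that keeps $m$ bits, where $\lceil\log_2 n\rceil^4\le m\le n$. The mixing rate is arbitrary, and nothing is assumed about joint densities. The density belongs to a known Hölder class of order $s$, and its peak falls off at least like a known power $\kappa\ge s$ of the distance. The last condition can be dropped if the error is measured in height. One randomized estimator attains the bound for all mixing rates at once, and it has an almost sure version. For mixing rate $k^{-\nu}$, the memory needed to match the estimators that store the sample is $K^{(1-1/\nu)_+}$, up to logarithmic factors, where $K$ is the number of cells of bandwidth size that compete for the mode. In particular, polylogarithmic memory suffices when $\nu\le1$.

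2020 *Mathematics Subject Classification.* 62G05; 62G07; 62L12; 62C20; 68W27.

*Key words and phrases.* Mode; Recursive estimation; Strong mixing; Limited memory; Minimax rate; Strong consistency.

## 1. Introduction

Modes serve as typical values and as cluster centres, and they must often be computed from long streams of dependent data. Recursive estimators are attractive in this setting because they do not store the stream. This paper asks how much they do have to store, and how the answer depends on the dependence in the data.

Let $X_1,X_2,\dots$ be identically distributed $\mathbb R^d$-valued random vectors with density $f$. Let $\Omega=[0,1]^d$ and
$$\theta\in\arg\max_{x\in\Omega}f(x).$$
Ben Khadher and Slaoui [3] estimate $\theta$ by maximizing the recursive kernel estimator of [15], and study its almost sure convergence under strong mixing. The state of that recursion is a whole function on $\Omega$. To measure what recursion can save, we count the size of the state.

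**Definition 1.1.** An *$m$-bit recursive estimator* has the form $\hat\theta=\Psi(Z_n)$, where $Z_0$ is fixed and
$$Z_i=\Phi_i(Z_{i-1},X_i,U_i)\in\{0,1\}^m .$$
The maps $\Phi_i$ and $\Psi$ are arbitrary measurable maps. The $U_i$ are independent uniform variables, independent of the data.

**Definition 1.2.** The strong mixing coefficients of the sequence are
$$\alpha(k)=\sup_i\ \sup\big\{|\mathbb P(A\cap B)-\mathbb P(A)\mathbb P(B)|:\ A\in\mathcal F_1^i,\ B\in\mathcal F_{i+k}^\infty\big\},$$
where $\mathcal F_i^j$ is generated by $X_i,\dots,X_j$.

For independent data, kernel mode estimation goes back to [16]. Recursive procedures appear in [11] and [20]; the second is a rate-optimal gradient recursion for a nondegenerate mode. Minimax rates and running time for the global mode are studied in [1]. For mixing data, uniform rates of kernel estimators are given in [13], their integrated risk is bounded in [18], and the interplay of dependence and model complexity is studied in [9]. These works do not ask how accuracy varies with memory.

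Inference with limited memory is surveyed in [4], and the memory needed to estimate a whole regression function is found in [17]. The results closest to ours are the sample–memory trade-offs for finding one biased coordinate or one frequent symbol in an independent stream [19, 5, 8, 6]. For independent data our exponent is the one that those results suggest. Our contribution concerns dependent data, for which we know of no earlier matching bounds.

Dependence creates a specific difficulty. The excess mass at the mode may arrive in rare bursts, so a cell that looks low for a long time cannot be discarded for good. Mixing limits the total burstiness of the cells, but it does not say which cells are bursty. Watching every cell for the worst-case time is polynomially wasteful.

We run a tournament among the cells and let eliminated cells return. They are recalled by a linear sketch of the *difference* between two successive density estimates, in which the unknown density cancels. As a result, the fluctuation in a single cell determines the required sample size, while the Euclidean norm of the fluctuations in all competing cells determines the required product of sample size and memory.

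Several ingredients are borrowed. The sketch, including its use to find large changes between two streams, is from [7]. Tournaments with small memory are used for independent coins in [2]. The median of means is classical; see [14] for mixing data. Lemma 5.1 follows the covariance method of [18], and Lemma 5.4 adapts the information argument of [19, 5, 8].

Section 2 states the assumptions and results. Section 3 constructs the estimator and compares the rates. Section 4 concludes, and Section 5 contains the proofs.

## 2. Assumptions and main results

Fix $s>0$, $\kappa\in[s,\infty]$ and $L\ge1$. Let $a=(a(k))_{k\ge0}$ be a nonincreasing sequence with $a(0)=1$ that tends to zero. We use the following assumptions.

**(A1)** On $\Omega$, the function $f$ and its partial derivatives up to order $\lceil s\rceil-1$ are bounded by $L$. Those of order $\lceil s\rceil-1$ are Hölder continuous with exponent $s-\lceil s\rceil+1$ and constant $L$.

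**(A2)** If $\kappa<\infty$, then $f(\theta)-f(x)\ge|x-\theta|^\kappa/L$ for all $x\in\Omega$.

**(A3)** $\alpha(k)\le a(k)$ for all $k\ge1$.

*Remark 2.1.* Assumption (A2) quantifies the usual separation condition on the mode. The case $s=\kappa=2$ covers a nondegenerate peak, and $\kappa>s$ allows flatter peaks. When $\kappa=\infty$ nothing is assumed about the peak, and the error is measured by $f(\theta)-f(\hat\theta)$. Stationarity is not required.

Throughout, $b=ds/\kappa\in[0,d]$ and $\lambda=\lceil\log_2n\rceil$. The constants $c,C,n_0$ depend only on $s,d,\kappa,L$. For $t\ge1$ and $v>0$, put
$$a_v(k)=\min\{a(k),v\},\qquad \sigma(t,v)=\sup_{k\ge0}\ \min\Big\{a_v(k),\sqrt{(k+1)a_v(k)/t}\Big\}.\tag{1}$$
This quantity measures how much the frequency of a set of mass $v$ can fluctuate over $t$ observations.

The function $\sigma(t,v)$ is nondecreasing in $v$, and $\sigma(t,v)/v$ is nonincreasing. Hence, for $\beta\in[0,d]$, the function $h\mapsto\sigma(t,h^\beta)/h^d$ is positive, continuous and nonincreasing. The equation
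$$h^{s+d}=\sigma(t,h^\beta)$$
therefore has a unique root $h\in(0,1]$. We write $\psi(t,\beta)$ for the $s$-th power of this root. Then
$$\sigma(t,h^\beta)\le\psi(t,\beta)h^d\ \text{ if }h^s\ge\psi(t,\beta),\qquad \sigma(t,h^\beta)\ge\psi(t,\beta)h^d\ \text{ if }h^s\le\psi(t,\beta).\tag{2}$$
The term $k=0$ in (1) shows that $\psi(t,\beta)\ge t^{-s/(2s+d)}$. Our rate is
$$\psi_{n,m}=\max\{\psi(n,d),\ \psi(nm,b)\}.$$

**Theorem 2.1.** *Let $n\ge n_0$ and $\lambda^4\le m\le n$. There is an $m$-bit recursive estimator $\hat\theta$, depending only on $n,m,s,d,\kappa,L$, such that for every $a$ and every process satisfying (A1)–(A3),*
$$\mathbb P\big\{f(\theta)-f(\hat\theta)>C\lambda^9\psi_{n,m}\big\}\le\lambda^{-2}.$$
*If $\kappa<\infty$, then $|\hat\theta-\theta|\le C(\lambda^9\psi_{n,m})^{1/\kappa}$ outside the same event.*

**Theorem 2.2.** *Let $L\ge L_0(s,d,\kappa)$, $n\ge2$ and $1\le m\le n$, and let $a$ be arbitrary. Suppose that $\hat\theta$ takes values in $\Omega$ and that either*

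(i) *$\hat\theta$ is any estimator based on $X_1,\dots,X_n$, and $\epsilon=c\,\psi(n,d)$; or*

(ii) *$\hat\theta$ is an $m$-bit recursive estimator, and $\epsilon=c\,\psi(nm,b)/\log n$.*

*Then there is a strictly stationary process satisfying (A1)–(A3) for which, with probability at least $3/8$,*
$$f(\theta)-f(\hat\theta)\ge\epsilon\qquad\text{and, if }\kappa<\infty,\qquad|\hat\theta-\theta|\ge\epsilon^{1/\kappa}.$$

Thus $\psi_{n,m}$ is the minimax rate up to logarithmic factors, and it is attained without knowledge of the mixing rate.

**Corollary 2.1.** *Let $(m_n)$ be nondecreasing, with $m_{2n}=O(m_n)$ and $\lambda^4\le m_n\le n$ for large $n$. There is one recursion, using at most $m_n$ bits at every large time $n$, whose output satisfies, under (A1)–(A3),*
$$f(\theta)-f(\hat\theta_n)=O\big(\psi_{n,m_n}\log^9n\big)\quad\text{a.s.}$$

**Corollary 2.2.** *Let $a(k)=(k+1)^{-\nu}$ with $\nu>0$. Then, with constants that may also depend on $\nu$,*
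$$\psi_{n,m}\asymp\begin{cases}n^{-\frac{s}{2s+d+d/\nu}}+(nm)^{-\frac{s}{2s+2d-b(1-1/\nu)}}&\text{if }\nu\ge1,\\[4pt] n^{-\frac{s\nu}{(s+d)(1+\nu)}}&\text{if }\nu\le1.\end{cases}\tag{3}$$
*Let $L\ge L_0$ and $m=\max\{\lambda^4,\lceil n^\gamma\rceil\}$ with $0\le\gamma\le1$. The minimax rate of unrestricted estimators can be attained with $m$ bits, up to logarithmic factors, if and only if*
$$\gamma\ge\gamma^*:=\frac{d\,(1-s/\kappa)\,(1-1/\nu)_+}{2s+d+d/\nu}.$$

At the optimal bandwidth $h=\psi(n,d)^{1/s}$, about $K=h^{b-d}$ cells can compete for the mode. The critical memory is $n^{\gamma^*}\asymp K^{(1-1/\nu)_+}$.

In [3] the pair densities are bounded and $\nu\ge3$. In that situation the same estimator performs as it does for independent data.

**Proposition 2.1.** *Assume (A1) and (A2). Suppose that $\alpha(k)\le Lk^{-2}$, and that each pair $(X_i,X_j)$, $i\ne j$, has a density bounded by $L$ on $\Omega^2$. Then Theorem 2.1 and Corollary 2.1 hold with $\psi_{n,m}$ replaced by $\max\{n^{-s/(2s+d)},(nm)^{-s/(2s+2d-b)}\}$.*

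## 3. Construction and comparative study

### 3.1. The design of the estimator

Put
$$M=\lfloor m/\lambda^4\rfloor,\qquad R=4\lambda+1,\qquad n_1=\lfloor n/(3\lambda)\rfloor,\qquad n_2=\lfloor n_1/(2R)\rfloor.$$
A constant $C_1=C_1(s,d,L)\ge L$ is fixed in Section 5. Ties are broken by a fixed rule.

*Local estimators.* The cubes of depth $j$ form the dyadic partition of $\Omega$ with side $h=2^{-j}$. Let $x_Q$ be the lower corner of the cube $Q$. Let $\varphi=(\varphi_1,\dots,\varphi_D)$ be an orthonormal basis in $L^2([0,1]^d)$ of the polynomials of degree less than $s$. Let $\bar\varphi$ be $\varphi$ rounded to multiples of $1/n$. For an interval $I$ of times, set
$$Y_I(Q)=\frac1{|I|h^d}\sum_{i\in I}\bar\varphi\Big(\frac{X_i-x_Q}{h}\Big)\mathbf 1_Q(X_i).$$
This is the coefficient vector of a projection kernel estimator on $Q$. It is updated recursively with $D$ integer counters of $O(\lambda)$ bits. The *score* of a vector $y\in\mathbb R^D$ is
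$$F(y)=\max_{z\in[0,1]^d}\langle y,\varphi(z)\rangle.$$
The function $F$ is Lipschitz with constant $c_1=\max|\varphi|$.

On a segment of $n_1$ observations we also define a *median estimator*. Take $2R$ consecutive blocks of length $n_2$, and let $y$ be the coordinatewise median of $Y_I(Q)$ over the $R$ even blocks. Put $\hat f_Q(x)=\langle y,\varphi((x-x_Q)/h)\rangle$ for $x$ in the closure $\bar Q$.

*Stages.* Start from any $\theta_0\in\Omega$. The stages are $j=1,\dots,J_0$, where $J_0=\lfloor\log_2n/(2s+d)\rfloor$. Each uses three new segments of $n_1$ observations. At stage $j$, put
$$h=2^{-j},\quad H=dj,\quad N=2^H,\quad\eta=h^s/\lambda,\quad W=\lfloor n_1/(3N)\rfloor.$$
Since $N\le n^{d/(2s+d)}$, we have $H\le\lambda$ and $NW\ge cn/\lambda$ for $n\ge n_0$.

**(i) Active cubes.** A cube of depth $j$ is active if it meets the closed ball with centre $\theta_{j-1}$ and radius $r_j=(LC_12^{-s(j-1)})^{1/\kappa}$. If $\kappa=\infty$, all cubes are active.

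Draw a bijection $\pi$ from the $N$ cubes to $\{0,\dots,N-1\}$ that sends any two distinct cubes to a uniform pair of distinct values. A random invertible affine map of the field with $N$ elements does this and takes $2H$ bits.

**(ii) Tournament, on the first segment.** Consider the binary tree with nodes $\tau=(k,l)$, where $0\le k\le H$ and $0\le l<2^{H-k}$. The children of $(k,l)$ are $(k-1,2l)$ and $(k-1,2l+1)$. Counting time from the start of the segment, attach to $\tau$
$$S_\tau=\{Q\text{ active}:\ l2^k\le\pi(Q)<(l+1)2^k\},\qquad I_\tau=\big((l+2)2^kW,\ (l+3)2^kW\big].$$
Write $Y_\tau=Y_{I_\tau}$. The interval of a node begins after those of its children have ended.

The *contestants* at a leaf are the elements of $S_\tau$. At any other node they are the cubes in the output lists of its two children. We compute $Y_\tau(Q)$ for the contestants only. The output list of $\tau$ consists of the cubes recalled in (iii), together with the
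$$M'=(H+1)M+2$$
contestants of highest score $F(Y_\tau(Q))$, or all contestants if there are fewer.

**(iii) Recall.** Let $B$ be the power of two in $[80M,160M)$. For $\rho=1,\dots,R$, draw maps $\chi_\rho$ and $\varepsilon_\rho$ from the cubes to $\{1,\dots,B\}$ and $\{-1,1\}$ respectively. These $2R$ maps are independent, and each has uniform, pairwise independent values. Affine maps over a finite field provide them with $O(\lambda)$ bits each.

For each child $\tau'$ of $\tau$, maintain the sums
$$T_{\rho,u}=\sum_{Q\in S_{\tau'}:\ \chi_\rho(Q)=u}\varepsilon_\rho(Q)\big(Y_\tau(Q)-Y_{\tau'}(Q)\big),\qquad\rho\le R,\ u\le B.$$
By linearity they can be updated one observation at a time, without storing the individual terms. At the end of $I_\tau$, a cube $Q\in S_{\tau'}$ is *flagged* if $|T_{\rho,\chi_\rho(Q)}|>3\eta$ for more than half of the $\rho$. The flagged cubes of each child are recalled, up to a maximum of $2M+1$ per child.

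**(iv) Selection, on the second segment.** Compute $\hat f_Q$ for the cubes in the output list of the root. Let $y_j$ be the largest value of these polynomials on their closed cubes, and let $\theta_j$ be a point where it is attained.

**(v) Validation, on the third segment.** For each $1\le j'<j$, compute $\hat f_Q$ for the cube $Q$ of depth $j'$ that contains $\theta_j$. Accept $\theta_j$ if
$$\hat f_Q(\theta_j)\ge y_{j'}-3C_12^{-sj'}\quad\text{for all such }j'.$$
This is a comparison of Lepski's type. The procedure stops at the first rejection, or after stage $J_0$. The estimator $\hat\theta$ is the last accepted point.

*Memory.* At any time only a bounded number of nodes per level are in use. Each holds $O(\lambda M)$ counters and cube indices, so the tournament takes $O(\lambda^3M)$ bits. Steps (iv) and (v) and the random maps take no more. Each pair $(\theta_j,y_j)$ is stored through its cube and its integer median vector. The total is $O(\lambda^3M)$, which is at most $m/2$ for $n\ge n_0$.

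### 3.2. Results

Table 1 evaluates Corollary 2.2 in one example. The entries are exact exponents, not simulation output. The column $\nu=\infty$ stands for independent data.

| | $\nu=\infty$ | $\nu=3$ | $\nu=2$ | $\nu=1$ | $\nu=1/2$ |
|---|---|---|---|---|---|
| Unlimited memory | 1/12 | 3/40 | 1/14 | 1/16 | 1/24 |
| $m=\lambda^4$ | 1/14 | 3/44 | 1/15 | 1/16 | 1/24 |
| $\gamma^*$ | 1/6 | 1/10 | 1/14 | 0 | 0 |

TABLE 1. Exponent of $1/n$ in the minimax rate for $|\hat\theta-\theta|$, and critical memory exponent, for $d=s=2$ and $\kappa=4$.

The two constraints interact. At $\nu=2$, dependence alone gives the exponent $1/14$, and so does small memory alone, but together they give $1/15$. When $\nu\le1$, the unrestricted rate is slow enough that a small memory has no further polynomial cost.

## 4. Conclusion

We have found, up to logarithmic factors, how the accuracy of recursive mode estimation depends jointly on sample size, memory and mixing rate. One estimator is optimal in this sense for all mixing rates. We have not tried to optimize the logarithmic factors, and they make the upper bound uninformative when $a(k)$ decays like a small power of $1/\log k$. The estimator uses $s,\kappa,L$. We do not treat adaptation to these parameters, the range $\kappa<s$, or the exact rates under bounded pair densities when $\nu<2$.

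## 5. Proofs

We use two published inequalities.

* The covariance inequality of Dehling and Philipp [10]. Let $U$ and $V$ take values in the unit ball of a Euclidean space, and be measurable with respect to $\mathcal F_1^i$ and $\mathcal F_{i+k}^\infty$ respectively. Then $|\mathbb E\langle U,V\rangle-\langle\mathbb EU,\mathbb EV\rangle|\le C\alpha(k)$, with an absolute constant.
* Freedman's inequality [12]. Consider a martingale that starts at zero, has increments bounded by $\Delta$, and has predictable quadratic variation at most $V$. It ever reaches absolute value $x$ with probability at most $2\exp\{-x^2/(2V+2\Delta x)\}$.

We also use an elementary fact. If $R$ independent events each have probability at most $1/16$, then at least half of them occur with probability at most $2^R16^{-R/2}=2^{-R}$.

Write $\mu(Q)=\mathbb EY_I(Q)$ and $e_I(Q)=Y_I(Q)-\mu(Q)$. For a family $\mathcal Q$ of cubes of one depth, put $\|e_I\|_{\mathcal Q}^2=\sum_{Q\in\mathcal Q}|e_I(Q)|^2$. The projection reproduces Taylor polynomials of degree less than $s$. Hence (A1) gives, at depths up to $J_0$,
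$$\sup_{z\in[0,1]^d}|\langle\mu(Q),\varphi(z)\rangle-f(x_Q+hz)|\le C(h^s+1/n)\le Ch^s.\tag{4}$$

**Lemma 5.1.** *Assume (A1) and (A3). Let $I$ and $\mathcal Q$ be deterministic, where the cubes of $\mathcal Q$ have side $h$ and total volume at most $v$. Then, for every $t\ge1$,*
$$\mathbb E\|e_I\|_{\mathcal Q}\le Ch^{-d}\sigma(t,v)\Big(1+\sqrt{t\log(2t)/|I|}\Big).$$

*Proof.* Number the times of $I$ from $1$. Let $\zeta_i$ be the centred version of the vector
$$\big(\bar\varphi((X_i-x_Q)/h)\mathbf 1_Q(X_i)\big)_{Q\in\mathcal Q}.$$
The cubes are disjoint, so $\|\zeta_i\|\le C$ and $\mathbb E\|\zeta_i\|\le Ca_v(0)$. Combining this with the covariance inequality, we get
$$|\mathbb E\langle U,\zeta_i\rangle|\le Ca_v(k)\tag{5}$$
whenever $\|U\|\le1$ and $U$ depends only on the observations up to time $i-k$.

Write $\sigma=\sigma(t,v)\le1$. Definition (1) implies
$$a_v(k)\le\max\{\sigma,\ t\sigma^2/(k+1)\}\quad\text{for all }k\ge0.\tag{6}$$
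Put $q=\lfloor t\sigma\rfloor$. Then $a_v(q)\le\sigma$ and $\sum_{k<q}a_v(k)\le Ct\sigma^2\log(2t)$. If $q=0$, the lemma follows from the triangle inequality.

Suppose that $q\ge1$. Let $\Sigma_i=\zeta_1+\dots+\zeta_i$, with $\Sigma_i=0$ for $i\le0$. For $A>0$, put $\phi(x)=(A^2+\|x\|^2)^{1/2}$. Its gradient has norm at most one and is $1/A$-Lipschitz. Therefore
$$\phi(\Sigma_i)-\phi(\Sigma_{i-1})\le\langle\nabla\phi(\Sigma_{i-1}),\zeta_i\rangle+\|\zeta_i\|^2/(2A).$$
Decompose
$$\nabla\phi(\Sigma_{i-1})=\nabla\phi(\Sigma_{i-q})+\sum_{k=1}^{q-1}\big(\nabla\phi(\Sigma_{i-k})-\nabla\phi(\Sigma_{i-k-1})\big).$$
The $k$-th difference has norm at most $C/A$ and is determined at time $i-k$. Applying (5) to each term and summing over $i$ gives
$$\mathbb E\|\Sigma_{|I|}\|\le A+C|I|\Big(a_v(q)+A^{-1}\sum_{k=0}^{q-1}a_v(k)\Big).$$
Take $A=\sigma\sqrt{|I|\,t\log(2t)}$ and divide by $|I|h^d$. ∎

Until the end of the proof of Theorem 2.1, assume its hypotheses and write $\psi=\psi_{n,m}$. Call a depth $j\ge1$ *admissible* if $h=2^{-j}$ satisfies $h^s\ge\lambda^9\psi$. At such a depth, $j\le J_0$, $\psi\le\lambda^{-9}$ and $\eta\ge\lambda^8\psi$. By (2) and Lemma 5.1,
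$$\mathbb E|e_I(Q)|\le C\psi\big(1+\sqrt{n\lambda/|I|}\big).\tag{7}$$
In the same way, for a family $\mathcal Q$ of total volume at most $Ch^b$,
$$\mathbb E\|e_I\|_{\mathcal Q}\le C\psi\big(1+\sqrt{nm\lambda/|I|}\big).\tag{8}$$

**Lemma 5.2.** *There is a constant $C_0=C_0(s,d,L)$ with the following property. Fix a segment and an admissible depth $j$. With probability at least $1-C\lambda^{-8}$, all cubes of depth $j$ satisfy*
$$\sup_{\bar Q}|\hat f_Q-f|\le C_02^{-sj}.$$

*Proof.* Fix $Q$, and let $V_\rho$ be the indicator that $|e_I(Q)|>\eta$ on the $\rho$-th even block. Since $n_2\ge cn/\lambda^2$, inequality (7) gives $\mathbb EV_\rho\le1/16$. By the definition of $\alpha$,
$$\mathbb E\big|\mathbb E(V_\rho\mid V_1,\dots,V_{\rho-1})-\mathbb EV_\rho\big|\le2\alpha(n_2).$$
So the law of $(V_\rho)$ is within total variation distance $2R\alpha(n_2)$ of the product of its marginals. It follows that
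$$\mathbb P\Big\{\sum_\rho V_\rho\ge R/2\Big\}\le2^{-R}+2R\alpha(n_2).$$

Now $\sigma(n,h^d)\le\psi h^d<h^d$ and $n_2\ge n\sigma(n,h^d)$. Hence (6) gives $a(n_2)\le\psi h^d$. Summing over the $N=h^{-d}$ cubes bounds the total probability by
$$N2^{-R}+2R\psi\le C\lambda^{-8}.$$
Outside this event, every coordinate of every median is within $\eta$ of the corresponding coordinate of $\mu(Q)$. We conclude by (4). ∎

Enlarge $C_0$ so that it also bounds the last constant in (4), and set $C_1=\max\{L,\,4C_0+8c_1\}$.

**Lemma 5.3.** *Let $j$ be admissible, and let $Q^*$ be the cube of depth $j$ containing $\theta$. Outside an event of probability at most $C\lambda^{-4}$, the following holds. If stage $j$ is run with $f(\theta)-f(\theta_{j-1})\le C_12^{-s(j-1)}$, then the output list of the root contains a cube $Q$ with*
$$F(\mu(Q))\ge F(\mu(Q^*))-8c_1h^s.$$

*Proof.* Let $\mathcal Q^*$ be the family of cubes meeting the closed ball with centre $\theta$ and radius $2r_j$, or of all cubes if $\kappa=\infty$. This family is deterministic. Its volume is at most $Ch^b$, because $\kappa\ge s$. By (A2) and the hypothesis on $\theta_{j-1}$, the cube $Q^*$ is active and every active cube lies in $\mathcal Q^*$.

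Let $\tau_0,\dots,\tau_H$ be the path from the leaf $(0,\pi(Q^*))$ to the root. Abbreviate $S_k=S_{\tau_k}$ and $e_k=e_{I_{\tau_k}}$. Only the nodes on this path will matter.

*Step 1: errors along the path.* Let $\mathcal Q_k$ consist of the cubes of $\mathcal Q^*\setminus\{Q^*\}$ that $\pi$ places below $\tau_k$. Condition on $\pi(Q^*)$, which fixes the intervals $I_{\tau_k}$. Any other cube is placed below $\tau_k$ with probability $(2^k-1)/(N-1)\le2^k/N$, independently of the data. Apply Jensen's inequality in $\pi$, and then (8):
$$\mathbb E\|e_k\|_{\mathcal Q_k}\le C\sqrt{\frac{2^k}N}\ \psi\Big(1+\sqrt{\frac{nm\lambda}{2^kW}}\Big)\le C\psi\lambda\sqrt m\le C\lambda^{-5}\eta\sqrt M.$$
Also, (7) gives $\mathbb E|e_H(Q^*)|\le C\psi\lambda\le C\lambda^{-7}\eta$. Since $S_k\setminus\{Q^*\}\subset\mathcal Q_k$, Markov's inequality shows that, outside an event of probability $C\lambda^{-4}$,
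$$\sum_{Q\in S_k\setminus\{Q^*\}}|e_k(Q)|^2\le M\eta^2\quad(0\le k\le H),\qquad|e_H(Q^*)|\le\eta.\tag{9}$$
We claim nothing about $e_k(Q^*)$ for $k<H$.

*Step 2: the recall.* Condition on the data, on $\pi$ and on the earlier stages, and assume (9). The maps $\chi_\rho,\varepsilon_\rho$ are independent of all these. On the edge from $\tau_{k-1}$ to $\tau_k$, the sketched vector is $x_k=e_k-e_{k-1}$, restricted to $S_{k-1}$. Its squared norm outside $Q^*$ is at most $4M\eta^2$.

Fix $Q\in S_{k-1}$ and a row $\rho$. By pairwise independence, the contribution to $T_{\rho,\chi_\rho(Q)}$ of the cubes other than $Q$ and $Q^*$ has second moment at most $4M\eta^2/B$. If $Q\neq Q^*$, these two cubes share a bucket with probability $1/B$. Hence
$$\mathbb P\big\{|T_{\rho,\chi_\rho(Q)}-\varepsilon_\rho(Q)x_k(Q)|>\eta\big\}\le(4M+1)/B\le1/16.$$
The rows are independent. So, outside an event of probability $NH2^{-R}\le C\lambda^{-4}$, the following holds on every edge of the path: each cube with $|x_k(Q)|>4\eta$ is flagged, and no cube with $|x_k(Q)|\le2\eta$ is flagged.

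A flagged cube other than $Q^*$ then has $|e_k(Q)|>\eta$ or $|e_{k-1}(Q)|>\eta$. By (9), at most $2M+1$ cubes are flagged on the edge, so all of them are recalled.

*Step 3: the tournament.* Call an active cube $Q\ne Q^*$ *reliable* if $|e_k(Q)|\le\eta$ for every $k$ with $Q\in S_k$. By (9), at most $(H+1)M+1=M'-1$ active cubes are not reliable. Consequently, whenever a contestant is dropped at a node of the path, a reliable contestant with at least the same score is kept.

Let $k_0$ be the last level at which $Q^*$ is recalled, with $k_0=0$ if there is none. Then $Q^*$ is in the output list of $\tau_{k_0}$. By Step 2, $|x_k(Q^*)|\le4\eta$ for $k>k_0$. Going down from the root and using (9), we obtain
$$|e_k(Q^*)|\le(4H+1)\eta\quad\text{for }k\ge k_0.$$

If $Q^*$ stays in the lists from level $k_0$ up to the root, we are done. Otherwise it is dropped at a level above $k_0$. A reliable cube $Q$ kept there with at least the same score satisfies
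$$F(\mu(Q))\ge F(\mu(Q^*))-c_1(4H+2)\eta.$$
Follow this cube up the path. Each time the cube being followed is dropped, pass to a kept reliable cube with at least the same score. Each such change lowers $F(\mu(\cdot))$ by at most $2c_1\eta$. The total loss at the root is at most $c_1(6H+2)\eta\le8c_1h^s$. ∎

**Proof of Theorem 2.1.** If no depth is admissible, then $\lambda^9\psi>2^{-s}$, and the claim follows from $f\le L$. Otherwise let $J$ be the largest admissible depth, so that $2^{-sJ}\le2^s\lambda^9\psi$.

Apply Lemma 5.2 to all segments and all depths up to $J$, and Lemma 5.3 to all stages up to $J$. The total exceptional probability is at most $C\lambda^{-6}+C\lambda^{-3}\le\lambda^{-2}$. We work outside this event.

We show by induction that, for $1\le j\le J$, the point $\theta_j$ is accepted and
$$f(\theta)-f(\theta_j)\le C_12^{-sj},\qquad|y_j-f(\theta_j)|\le C_12^{-sj}.\tag{10}$$
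The first inequality holds for $j=0$, since $C_1\ge L$. At stage $j$, take the cube $Q$ given by Lemma 5.3. By Lemma 5.2 and (4),
$$f(\theta_j)\ge y_j-C_0h^s\ge\sup_Qf-2C_0h^s\ge f(\theta)-(4C_0+8c_1)h^s.$$
Together with Lemma 5.2, this gives (10). In the validation at depth $j'<j$, the estimate at $\theta_j$ is at least
$$f(\theta)-2C_12^{-sj'}\ge y_{j'}-3C_12^{-sj'}.$$
So $\theta_j$ is accepted, and the induction is complete.

The output is therefore either $\theta_J$ or a later point that passed the validation at depth $J$. In the second case, Lemma 5.2 and (10) give
$$f(\hat\theta)\ge y_J-4C_12^{-sJ}\ge f(\theta)-6C_12^{-sJ}.$$
This proves the bound on the height. The bound on the distance follows from (A2). ∎

**Proof of Corollaries 2.1 and 2.2.** By (2), multiplying $\sigma$ by a bounded factor changes $\psi$ by at most that factor. Since $\sigma(t/A,v)\le\sqrt A\,\sigma(t,v)$ for $A\ge1$, it follows that $\psi(t/A,\beta)\le\sqrt A\,\psi(t,\beta)$.

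For Corollary 2.1, run the estimator with parameters $(2^i,m_{2^i})$ on the times in $(2^i,2^{i+1}]$, for each large $i$. Report the result of the last completed run, which takes $O(\log n)$ further bits. The failure probabilities $i^{-2}$ are summable, so the Borel–Cantelli lemma applies. By the previous paragraph, the rate of the last completed run is $O(\psi_{n,m_n})$.

For Corollary 2.2, let $v\le1$. If $\nu\ge1$, then $(k+1)a_v(k)\le v^{1-1/\nu}$ for all $k$. This order is attained at $k+1=\lfloor v^{-1/\nu}\rfloor$, where $a_v(k)=v$. Hence
$$\sigma(t,v)\asymp\min\{v,(v^{1-1/\nu}/t)^{1/2}\}.$$
If $\nu\le1$, then $\min\{\ell^{-\nu},(\ell^{1-\nu}/t)^{1/2}\}\le t^{-\nu/(1+\nu)}$ for all $\ell\ge1$. Taking $k+1=\lfloor t^{1/(1+\nu)}\rfloor$ for the lower bound, we get
$$\sigma(t,v)\asymp\min\{v,t^{-\nu/(1+\nu)}\}.$$
Solving $h^{s+d}=\sigma(t,h^\beta)$ gives (3). For $\nu>1$, the two terms in (3) balance at $m=n^{\gamma^*}$. The last assertion now follows from Theorems 2.1 and 2.2. ∎

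**Proof of Proposition 2.1.** Let $\psi$ denote the rate in the proposition. Assumption (A3) was used only to obtain (7), (8) and the bound on $NR\alpha(n_2)$ in Lemma 5.2.

For one cube, the covariances at lag $k\ge1$ of the coordinates of $\bar\varphi((X_i-x_Q)/h)\mathbf 1_Q(X_i)$ are now bounded by $C\min\{h^{2d},k^{-2}\}$. Their sum and the variance are both $O(h^d)$. Thus
$$\mathbb E\|e_I\|^2_{\mathcal Q}\le\frac{Cv}{|I|h^{2d}}$$
for a family of volume $v$. When $h^s\ge\psi$, we have $h^{-d}\le n\psi^2$ and $h^{b-2d}\le nm\psi^2$. This gives (7) and (8). Finally, $NR\alpha(n_2)\le C\lambda^5/n$. The rest of the proof is unchanged. ∎

The lower bound rests on a problem about signs. Let $K\ge2$, and let $(\iota_i,\xi_i)$, $i\le T$, be independent pairs. The label $\iota_i$ takes each value in $\{1,\dots,K\}$ with probability $p/K$, and is $0$ otherwise. Under $P_0$, the signs $\xi_i\in\{-1,1\}$ are uniform and independent of the labels. Under $P_j$, the signs with label $j$ have mean $\delta>0$, and the others remain uniform. Let $\omega$ consist of all the labels and any independent auxiliary randomness. Put $\mathcal I=Tp\delta^2/K$.

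**Lemma 5.4.** *Let $Z$ be a function of $\omega$ and the signs. Suppose that either*

(a) *$\mathcal I\le1/32$; or*

(b) *$Z$ is the final state of an $m$-bit recursion that reads the signs in order and has free access to $\omega$, and*
$$\delta\log(2K)\le10^{-5},\qquad\mathcal I\,m\log(2K)\le10^{-5}K.$$

*Then the total variation distance between the laws of $(Z,\omega)$ under $P_j$ and $P_0$, averaged over $j=1,\dots,K$, is at most $1/8$.*

*Proof.* We have $\mathrm{KL}(P_j\|P_0)\le\mathcal I$, so Pinsker's inequality settles (a). Assume (b), with $\mathcal I>1/32$.

Put $v_0=1/(400\log(2K))$. Cut time into blocks of length $\lfloor v_0K/(p\delta^2)\rfloor\ge1$, the last one possibly shorter. Their number $B_0$ is at most $3\mathcal I/v_0$, so that $B_0m\le K/64$.

In each block, stop the running product $\prod_i(1+\delta\xi_i\mathbf 1\{\iota_i=j\})$ when it first leaves $[3/4,5/4]$. Call the result $\mathcal L_j$; it lies in $[1/2,3/2]$. Under $P_0$, the stopped product is a martingale with increments at most $2\delta$ and predictable quadratic variation at most $2v_0$. By Freedman's inequality, it is stopped with probability at most $2(2K)^{-5}\le1/(24K)$.

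Let $\tilde P_j$ be the law whose density with respect to $P_0$ is the product of the $\mathcal L_j$ over the blocks. In each block, the densities of $P_j$ and $\tilde P_j$ agree unless stopping occurs. Therefore
$$\mathrm{TV}(P_j,\tilde P_j)\le B_0\cdot\frac32\cdot\frac1{24K}\le\frac1{16}.$$
Each $\mathcal L_j$ has conditional mean one given $\omega$. Hence $\omega$ has the same law under $\tilde P_j$ and $P_0$, and the blocks are conditionally independent under both laws.

Fix $\omega$, a block, and the state at the start of that block. Let $Z'$ be the state at its end, and let $\xi^{(j)}$ be the signs of the block that have label $j$. The likelihood ratio of $Z'$ is $1+\Delta_j$, where
$$\Delta_j=\mathbb E_0(\mathcal L_j-1\mid Z'),\qquad\mathbb E_0\Delta_j=0,\qquad|\Delta_j|\le1/2.$$
The variable $\mathcal L_j$ is a function of $\xi^{(j)}$ with values in an interval of length one. So $|\Delta_j|$ is at most the total variation distance between the law of $\xi^{(j)}$ given $Z'$ and its unconditional law. By Pinsker's inequality,
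$$\mathbb E_0[-\log(1+\Delta_j)]\le\mathbb E_0\Delta_j^2\le\tfrac12I(Z';\xi^{(j)}),$$
where $I(\cdot\,;\cdot)$ is mutual information under $P_0$. The $\xi^{(j)}$ are independent, so $\sum_jI(Z';\xi^{(j)})$ is at most the entropy of $Z'$, and hence at most $m$.

The states at the ends of the blocks form a Markov chain given $\omega$. By the chain rule, the divergence of the $P_0$-law of $(Z,\omega)$ from its $\tilde P_j$-law, averaged over $j$, is at most $B_0m/(2K)\le1/128$. The average total variation distance between these laws is thus at most $1/16$. The triangle inequality completes the proof. ∎

**Proof of Theorem 2.2.** In case (i), put $(t,\beta)=(n,d)$ and $\Lambda=\Lambda_0$. In case (ii), put $(t,\beta)=(nm,b)$ and $\Lambda=\Lambda_0\log n$. Here $\Lambda_0$ is a large constant. Define $h$ by $h^s=\psi(t,\beta)/(2\Lambda)$, so that $h\le1/3$.

By (2), $\sigma(t,h^\beta)\ge2\Lambda h^{s+d}$. Hence there is an integer $\ell\ge1$ such that $w=\min\{a(\ell-1),h^\beta\}$ satisfies
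$$w\ge\Lambda h^{s+d},\qquad\ell w\ge\Lambda^2t\,h^{2s+2d}.\tag{11}$$

*Step 1: the densities.* Put
$$q=3\max\{1,\lfloor h^{s/\kappa-1}/3\rfloor\},\qquad r=qh,\qquad K=2\max\{1,\lfloor2^{-d-2}w/h^d\rfloor\}.$$
Then $h^{s/\kappa}/2\le r\le\min\{1,3h^{s/\kappa}\}$. Divide $[0,r]^d$ into $q^d$ cubes of side $h$. Since $w\le h^b$, we have $K/2\le q^d/3$. Choose $K/2$ of these cubes with first coordinate at most $r/3$, and $K/2$ with first coordinate at least $2r/3$. Call them $Q_1,\dots,Q_K$.

Fix $s$-Hölder functions $g_+$ and $g_-$ with values in $[0,1]$. We take them to be translates of each other, with disjoint supports inside $(0,1)^d$. We also require, for some point $z_0$,
$$g_+(z_0)=1,\qquad g_+(z)\le1-c|z-z_0|^s\ \text{ on }[0,1]^d.$$
The product of $1-|z-z_0|^s$ and a smooth cutoff has these properties. Put $G=\int g_\pm\le1/2$ and $g_{j,\pm}(x)=g_\pm((x-x_{Q_j})/h)$.

On $\Omega$, define
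$$f_0(x)=c_h-\frac1{2d}\sum_{i=1}^d(x_i-r)_+^\kappa,\qquad f_j=f_0+h^s(g_{j,+}-g_{j,-}).$$
The sum is omitted when $\kappa=\infty$. The constant $c_h\in[1,3/2]$ makes $f_0$ a density on $\Omega$, and $f_0\ge1/2$. Since $\kappa\ge s$, each $f_j$ satisfies (A1) for $L\ge L_0$.

The mode of $f_j$ is $\theta^{(j)}=x_{Q_j}+hz_0$. On $Q_j$, we have $f_j(\theta^{(j)})-f_j(x)\ge c|x-\theta^{(j)}|^s$. Outside $Q_j$, this difference equals
$$h^s+\frac1{2d}\sum_i(x_i-r)_+^\kappa.$$
For finite $\kappa$ we have $h^s\ge(r/3)^\kappa$, so in both regions the difference is at least $c|x-\theta^{(j)}|^\kappa$. Thus (A2) holds for $L\ge L_0$.

*Step 2: the processes.* Put
$$u=2^{-d-2}Gw,\qquad\delta=2KGh^{s+d}/u.$$
By (11) and $h^s\le1/\Lambda$, we have $\delta\le C/\Lambda<1$. Define $p$ by $1-(1-p)^\ell=u$, so that $p\le2u/\ell$. Take labels and signs as in Lemma 5.4, indexed by $\mathbb Z$. Given these, generate the $X_i$ independently as follows.

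* If a nonzero label occurs at one of the times $i-\ell+1,\dots,i$, let $(\iota,\xi)$ be the latest such pair. Draw $X_i$ from the density $g_{\iota,\xi}/(Gh^d)$.
* Otherwise, draw $X_i$ from
$$\frac1{1-u}\Big(f_0-\frac{u}{2KGh^d}\sum_{j=1}^K(g_{j,+}+g_{j,-})\Big).$$
This is a density, because $u\le KGh^d$ and $f_0\ge1/2$.

Under $P_j$, the process is strictly stationary, with marginal density
$$f_0+\frac{u\delta}{2KGh^d}(g_{j,+}-g_{j,-})=f_j.$$

For $k\ge\ell$ we have $\alpha(k)=0$. For smaller $k$, set all labels up to time $i$ to zero. This makes the observations after time $i$ independent of the original past, and it changes them with probability at most $u$. Hence $\alpha(k)\le u\le a(\ell-1)\le a(k)$ for $1\le k<\ell$. So (A3) holds.

*Step 3: reduction to the signs.* The sample involves $T=n+\ell-1$ pairs. By (11),
$$\mathcal I\le2\Big(\frac n\ell+1\Big)\frac{u\delta^2}K\le\frac C{\Lambda^2}\Big(\frac{Kn}t+1\Big).\tag{12}$$
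Include in $\omega$ the randomness of the estimator and the uniform variables used to draw the $X_i$. Given $\omega$, each $X_i$ is a function of the sign attached to the latest nonzero label. An $m$-bit recursive estimator is therefore an $(m+1)$-bit recursion on the signs.

In case (i) we have $K=2$ and $t=n$, so (12) gives condition (a) of Lemma 5.4 for large $\Lambda_0$. The same is true in case (ii) when $K\le m$. In case (ii) with $K>m$, inequality (12) gives
$$\mathcal I\,(m+1)\le CK/\Lambda^2.$$
Moreover, $K\le h^{-d}$ and $\psi(nm,b)\ge n^{-2s/(2s+d)}$, so $\log(2K)\le C(\log n+\log\Lambda)$. Since $\delta\le C/\Lambda$, condition (b) holds with $m+1$ bits once $\Lambda_0$ is large.

*Step 4: conclusion.* Divide $\Omega$ into the two parts $\{x_1<r/2\}$ and $\{x_1\ge r/2\}$. Let $E_j$ be the event that $\hat\theta$ lies in the same part as $Q_j$. Exactly half of these events occur. By Lemma 5.4,
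$$\frac1K\sum_{j=1}^KP_j(E_j)\le\frac12+\frac18.$$
So for some $j$, the event $E_j$ fails with $P_j$-probability at least $3/8$. When it fails,
$$f_j(\theta^{(j)})-f_j(\hat\theta)\ge h^s,\qquad|\hat\theta-\theta^{(j)}|\ge r/6\ge h^{s/\kappa}/12.$$
Since $h^s=\psi(t,\beta)/(2\Lambda)$, the theorem follows. ∎
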